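# The Unfoldings of a Large Spiked Tensor Are Asymptotically Independent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multilinear SVD of an order-$d$ tensor is computed from $d$ Gram matrices, one per unfolding, all built from the same entries. Random matrix theory describes each of them separately. We study their joint law and show that, once their common trace is divided out, they become independent in total variation. For pure Gaussian noise it suffices that every unfolding be long. This condition is also necessary when the two largest dimensions are comparable. For a spiked tensor with dimensions of order $N$, independence holds if and only if the signal energy is $o(N^{d-2})$, a range that extends far beyond the spectral threshold $N^{(d-2)/2}$. In particular, the largest singular values of the noise unfoldings have independent Tracy–Widom fluctuations, and pooling the Gram matrices does not improve the estimation of any singular subspace.

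## 1 Introduction

Multi-way data are often examined through their unfoldings. The spectrum of each unfolding suggests a rank, and its dominant singular vectors estimate a subspace. Together these form the truncated multilinear SVD (MLSVD) of De Lathauwer et al. (2000). This work asks how much the $d$ analyses have in common. Section 1.1 states the question, Section 1.2 reviews earlier work and Section 1.3 summarizes the answer.

### 1.1 One Tensor and $d$ Gram Matrices

We use the model of Lebeau, Chatelain and Couillet (2025),
$$\mathcal T=\mathcal P+\tfrac1{\sqrt N}\mathcal N\in\mathbb R^{n_1\times\dots\times n_d},\qquad \mathcal P=[\![\mathcal H;X^{(1)},\dots,X^{(d)}]\!],\qquad d\ge3. \tag{1}$$
The entries of $\mathcal N$ are independent standard Gaussians. The signal $\mathcal P$ has an $r_1\times\dots\times r_d$ core $\mathcal H$ and factors $X^{(\ell)}$ with orthonormal columns.

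Let $T^{(\ell)}$ be the mode-$\ell$ unfolding of $\mathcal T$. The matrices $T^{(\ell)}T^{(\ell)\top}$ all have trace $\|\mathcal T\|_F^2$, so we set
$$S^{(\ell)}=T^{(\ell)}T^{(\ell)\top}/\|\mathcal T\|_F^2 .$$
The list $(\|\mathcal T\|_F,S^{(1)},\dots,S^{(d)})$ determines all singular values and, up to signs, all factor matrices of the MLSVD. We study
$$\Delta=d_{\rm TV}\Big(\mathrm{Law}\big(\|\mathcal T\|_F,S^{(1)},\dots,S^{(d)}\big),\ \mathrm{Law}(\|\mathcal T\|_F)\otimes\bigotimes_{\ell=1}^d\mathrm{Law}(S^{(\ell)})\Big).$$
For a matrix, the two Gram matrices have the same nonzero eigenvalues and $\Delta=1$. *Can any statistic tell whether the normalized Gram matrices come from one tensor or from $d$ independent ones?*

### 1.2 Related Work

A single unfolding is a long random matrix. Its bulk was described by Bai and Yin (1988) and its edge by El Karoui (2003). Its outliers were studied by Ben Arous et al. (2023), Feldman (2023) and Lebeau et al. (2025). The last paper locates the phase transition of each mode at $s_i^2(P^{(\ell)})=\sigma_N$, where $\sigma_N=\sqrt{n_1\cdots n_d}/N$. Szwagier et al. (2026) treat symmetric noise. These results concern one unfolding at a time.

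The spectra of different modes obey deterministic constraints, studied by Klyachko (2004) as the quantum marginal problem and by Hackbusch and Uschmajew (2017) for real tensors. The closest probabilistic results are of two kinds. Christandl et al. (2014) give an algorithm for the exact joint law of the spectra of a random complex tensor of fixed size. Dartois et al. (2020) prove asymptotic freeness of marginals in large dimension; see also Dartois et al. (2023). Freeness concerns limits of normalized traces and does not control $\Delta$. Indeed, the two Gram matrices of a square Gaussian matrix are asymptotically free.

Gaussian approximation does not settle the question either. An $n\times n$ Wishart matrix with $p$ degrees of freedom is close to Gaussian in total variation only when $p\gg n^3$ (Jiang and Li, 2015; Bubeck et al., 2016). For comparable dimensions this excludes $d=3$ and $d=4$.

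Our proof uses Stein kernels, as in Ledoux et al. (2015). The idea that small eigenvector overlaps make two spectra independent appears in Cipolloni et al. (2023), who apply it to local statistics through Dyson Brownian motion. Concentration for weakly tilted Haar measures is a standard tool for matrix integrals (Collins et al., 2009).

### 1.3 Summary of Contributions

- For pure noise, we bound $\Delta$ in terms of the largest aspect ratio of the unfoldings. For an $n\times n\times m$ tensor with $m\le n$, we have $\Delta\to0$ if and only if $m\to\infty$, however slowly (Theorem 2).
- In the regime of Lebeau et al., $\Delta\to0$ if and only if $\|\mathcal P\|_F^2=o(N^{d-2})$ (Theorem 3). The model therefore has a second transition, at the scale $\sigma_N^2$.
- We deduce the joint limit law of the spectral edges, and show that the Gram matrices of the other modes do not help to estimate a given singular subspace (Corollaries 4 and 5).

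Section 2 collects tools, Section 3 states the results and Section 4 presents the geometric criterion behind them. The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 General Notations

We write $[n]=\{1,\dots,n\}$ and
$$D=\prod_\ell n_\ell,\qquad p_\ell=D/n_\ell,\qquad \kappa=\max_\ell n_\ell/p_\ell .$$
Thus $T^{(\ell)}$ has size $n_\ell\times p_\ell$, and $\kappa$ is small when every unfolding is long. Euclidean and operator norms are denoted $\|\cdot\|$, and singular values $s_1\ge s_2\ge\dots$. For a symmetric matrix $M$, let $\operatorname{osc}M=\min_t\|M-tI\|$.

The positive constants $c,C,\kappa_0$ are universal when $\mathcal P=0$. Otherwise they may depend on $d$, the ranks and the bounds on $n_\ell/N$.

### 2.2 Tools from Random Matrix Theory

We use three classical facts.

**(T1)** Let $G$ be an $n\times q$ standard Gaussian matrix. With probability at least $1-2e^{-t^2/2}$, we have $s_1(G)\le\sqrt q+\sqrt n+t$ and, if $n\le q$, also $s_n(G)\ge\sqrt q-\sqrt n-t$ (Davidson and Szarek, 2001).

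**(T2)** If $q\ge n$, then $W=GG^\top$ has density proportional to $(\det W)^{(q-n-1)/2}e^{-\operatorname{Tr}W/2}$, and $W/\operatorname{Tr}W$ is independent of $\operatorname{Tr}W$. If $q\ge2n+8$, then $\mathbb EW^{-1}=I/(q-n-1)$, and the tail bound of Chen and Dongarra (2005) gives $\mathbb E\|W^{-1}\|^2\le C/q^2$.

**(T3)** With the Frobenius metric, $SO(n)$ has Ricci curvature $(n-2)/4$ (Anderson et al., 2010, Appendix F). Suppose $n\ge3$ and $\operatorname{Hess}H\le n/24$. By Bakry and Émery (1985), the probability measure proportional to $e^H$ satisfies
$$\|F-\mathbb EF\|_{L^j}\le Cn^{-1/2}\|\nabla F\|_{L^j},\qquad j=2,4. \tag{2}$$
The case $j=4$ follows by applying the case $j=2$ to $(F-\mathbb EF)^2$.

We also need a Stein bound in total variation.

**Lemma 1.** *Let $X$ be a square-integrable random vector in $\mathbb R^k$. Let $\Lambda$ be a random matrix such that, for all $i$ and all smooth compactly supported $\varphi$,*
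$$\mathbb E[X_i\varphi(X)-\partial_i\varphi(X)]=\mathbb E\sum_j\Lambda_{ij}\partial_j\varphi(X). \tag{3}$$
*Then the total variation distance from $X$ to a standard Gaussian vector is at most $12(\mathbb E\|\Lambda\|_F^2)^{1/2}$.*

*Proof.* See Appendix A. ∎

The HSI inequality of Ledoux et al. (2015) gives such a bound with an extra logarithmic factor, which would spoil the sharp criterion in Theorem 2. We use Lemma 1 only as a tool and claim no novelty for it. Its proof is included for completeness.

## 3 Joint Behavior of the Unfoldings

### 3.1 Main Results

**Theorem 2 (Pure noise).** *Let $\mathcal P=0$ and $n_1\ge\dots\ge n_d\ge2$. Put $m=n_3\cdots n_d$, so that $\kappa=n_1/(n_2m)$. Then*
$$c\,m^{-2}\le\Delta\le Cd\,\kappa^{1/4}.$$
*For $d=3$, the upper bound improves to $C\kappa^{1/2}$. In particular, if $d$ and $n_1/n_2$ stay bounded, then $\Delta\to0$ if and only if $m\to\infty$.*

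*Proof.* See Appendix D. ∎

Since the distance is total variation, the theorem covers all statistics at once, including individual eigenvalue gaps and functions of entire spectra.

**Theorem 3 (Spiked model).** *Fix $d$ and the ranks, and let $n_\ell=\Theta(N)$ for all $\ell$. Then, as $N\to\infty$,*
$$\Delta\to0\iff\|\mathcal P\|_F^2/N^{d-2}\to0 .$$
*Moreover, $\Delta\to1$ if $\|\mathcal P\|_F^2/N^{d-2}\to\infty$.*

*Proof.* See Appendix E. ∎

Nothing is assumed about the shape of the core. Since $\sigma_N=\Theta(N^{(d-2)/2})$, independence holds below, at and above every phase transition of the truncated MLSVD. It ends when the noise component along $\mathcal P$, which all modes share, becomes visible in the fluctuations of the outliers.

### 3.2 Consequences for Detection and Estimation

**Corollary 4 (Joint edge law).** *Fix $d$, and let $\kappa\to0$ and $\min_\ell n_\ell\to\infty$. Put $a_\ell=\sqrt{p_\ell}+\sqrt{n_\ell}$ and $b_\ell=a_\ell(p_\ell^{-1/2}+n_\ell^{-1/2})^{1/3}$, and let $N^{(\ell)}$ be the unfoldings of $\mathcal N$. Then*
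$$\Big(\frac{s_1^2(N^{(\ell)})-a_\ell^2}{b_\ell}\Big)_{\ell\in[d]}$$
*converges in law to $d$ independent GOE Tracy–Widom variables.*

*Proof.* Each coordinate converges by El Karoui (2003). Since $\|\mathcal N\|_F^2=D+O_{\mathbb P}(\sqrt D)$, replacing $s_1^2(N^{(\ell)})$ by $D\|S^{(\ell)}\|$ causes an error $O_{\mathbb P}(\sqrt{p_\ell/n_\ell})=o_{\mathbb P}(b_\ell)$. Now apply Theorem 2. ∎

Thus, testing the edge of every mode at level $\alpha$ gives an overall false alarm probability tending to $1-(1-\alpha)^d$.

**Corollary 5 (No gain from pooling).** *Fix $\mathcal H$ and draw $X^{(1)},\dots,X^{(d)}$ independently from arbitrary priors. For every estimator $\hat X$ based on $(\|\mathcal T\|_F,S^{(1)},\dots,S^{(d)})$, there is a randomized estimator $\tilde X$ based on $S^{(1)}$ alone such that*
$$d_{\rm TV}\big((X^{(1)},\hat X),(X^{(1)},\tilde X)\big)\le\Delta .$$

*Proof.* By rotation invariance, $\Delta$ does not depend on the factors. Neither does the law of $\|\mathcal T\|_F$, and the law of $S^{(\ell)}$ depends on them only through $X^{(\ell)}$. Define $\tilde X$ by running $\hat X$ on the true $S^{(1)}$ and on independent simulations of its other arguments. ∎

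**Remark 6 (Comparison with HOOI).** Take ranks $(4,2,2)$ and a diagonal unfolding $H^{(1)}$ with squared entries $(0.6,0.7,0.8,0.9)\,\sigma_N$. Mode 1 is entirely below its threshold. Modes 2 and 3 are entirely above theirs, with signal-to-noise ratios $(1.3,1.7)$ and $(1.4,1.6)$.

By the alignment and noise estimates of Lebeau et al. (2025), contracting $\mathcal T$ on its MLSVD factors in modes 2 and 3 gives a rank-four signal of order $N^{1/4}$ plus bounded noise. One step of higher-order orthogonal iteration (HOOI) therefore recovers the span of $X^{(1)}$. By Corollary 5, those same factors add asymptotically nothing to $S^{(1)}$ unless one goes back to the tensor.

## 4 Independence from the Geometry of Orbits

Each Gram matrix is an invariant of a group of rotations. The next result says that the invariants of several groups are nearly independent when the normal spaces to their orbits are nearly orthogonal.

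**Proposition 7.** *Let $V$ be a Euclidean space of dimension at least $4$, and let $K_1,\dots,K_d$ be closed subgroups of $O(V)$. Let $\Pi_\ell(x)$ be the orthogonal projection onto*
$$\{y\in V:\ y\perp x\ \text{ and }\ y\perp\Omega x\text{ for all }\Omega\in\operatorname{Lie}(K_\ell)\}.$$
*Let $\theta$ be uniform on the unit sphere and $g_\ell$ be Haar distributed on $K_\ell$, all independent. The total variation distance from $(g_1\theta,\dots,g_d\theta)$ to $d$ independent uniform vectors is at most*
$$\varepsilon=24\Big(\sum_{\ell<\ell'}\mathbb E\|\Pi_\ell(\theta)\Pi_{\ell'}(\theta)\|_F^2\Big)^{1/2}.$$

*Proof.* See Appendix B. ∎

To apply this, multiply (1) by $\sqrt N$ and rotate each mode. This leaves $\Delta$ unchanged. The signal becomes a tensor $h$ supported on the block $[r_1]\times\dots\times[r_d]$, with $\|h\|_F^2=N\|\mathcal P\|_F^2$. Let $V$ be the space of tensors that vanish on this block. The observation is
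$$h+z+Z,\qquad Z=R\theta,\qquad R=\|Z\|_F,$$
where $z$ is the noise on the block and $Z$ is standard Gaussian in $V$. When $\mathcal P=0$ we take all $r_\ell=0$.

Put $r'_\ell=\prod_{\ell'\ne\ell}r_{\ell'}$ and $q_\ell=p_\ell-r'_\ell$. Write the mode-$\ell$ unfolding of $Z$ as $[f_\ell\mid G_\ell]$, where $f_\ell$ consists of the $r'_\ell$ columns that meet the block. Then $G_\ell$ is an $n_\ell\times q_\ell$ standard Gaussian matrix. Let $K_\ell$ be the group of maps
$$[f\mid G]\mapsto O\,[f\mid GO'],$$
where $O'\in O(q_\ell)$ and $O\in O(n_\ell)$ fixes the first $r_\ell$ basis vectors.

Replacing $\theta$ by $g_\ell\theta$ conjugates $S^{(\ell)}$ by the corresponding matrix $O$. All $d$ conjugations can also be produced at once by rotating the modes of $\theta$, which preserves its law. So, given $(z,R)$, computing each $S^{(\ell)}$ from $g_\ell\theta$ leaves their joint law unchanged.

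Let $\nu_\ell$ be the law of $S^{(\ell)}$, and let $\nu_\ell^{z,R}$ be its conditional law given $(z,R)$. Since $\|\mathcal T\|_F$ is a function of $(z,R)$, Proposition 7 gives
$$\Delta\le\varepsilon+\sum_\ell\mathbb E\,d_{\rm TV}(\nu_\ell^{z,R},\nu_\ell). \tag{4}$$

The main work is to bound $\varepsilon$.

**Lemma 8 (Overlap of the normal spaces).** *Let $\ell\ne\ell'$, $n_\ell\ge n_{\ell'}$ and $\kappa\le\kappa_0$.*

1. *If $\mathcal P=0$, then $\mathbb E\|\Pi_\ell\Pi_{\ell'}\|_F^2\le C\min(\kappa+1/n_{\ell'},\ \kappa n_{\ell'})$.*
2. *In the setting of Theorem 3, $\mathbb E\|\Pi_\ell\Pi_{\ell'}\|_F^2\le CN^{-1/3}$.*

*Proof.* See Appendix C. ∎

The difficulty is that both projections depend on individual eigenvectors computed from the same noise. We cut the tensor into $n_\ell\times n_{\ell'}$ slices. Changing the signs of the singular values of a noise slice changes neither Gram matrix. Averaging over these signs separates the two modes, and each can then be handled with the explicit Wishart density.

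## 5 Concluding Remarks

Throughout the regime studied by Lebeau et al., the normalized Gram matrices behave as if each mode had its own copy of the noise. Limit theorems for a single $S^{(\ell)}$ therefore hold jointly, with independent limits.

The criteria above are sharp, but we have not found the exact order of $\Delta$. The correlation computed in Appendix D suggests that it is $1/m$ for $n\times n\times m$ tensors. We also leave open non-Gaussian noise and tensors whose largest unfolding is not long.

## Appendix A. Proof of Lemma 1

Put $\eta^2=\mathbb E\|\Lambda\|_F^2$, and replace $\Lambda$ by $\mathbb E[\Lambda\mid X]$. Let $Y_s$, $s\in[0,1]$, be $sX$ plus an independent Brownian bridge. This is Föllmer's process (see Lehec, 2013). In its own filtration,
$$dY_s=v_s(Y_s)\,ds+dB_s,\qquad v_s(y)=\frac{\mathbb E[X\mid Y_s=y]-y}{1-s},$$
where $B$ is a Brownian motion. The process $M_s=\mathbb E[\Lambda\mid Y_s]=m_s(Y_s)$ is a martingale, and $m$ is smooth for $0<s<1$. Itô's formula and Doob's inequality give
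$$\int_0^1\mathbb E\|\nabla m_s(Y_s)\|_F^2\,ds\le\eta^2,\qquad\mathbb P\big(\sup_s\|M_s\|_F>\tfrac14\big)\le4\eta. \tag{5}$$

Fix $s$ at which the integrand is finite. The law $\mu$ of $Y_s/\sqrt s$ is that of $\sqrt sX$ plus independent Gaussian noise of variance $1-s$. It therefore satisfies (3) with the matrix $A(x)=s\,m_s(\sqrt sx)$. The logarithmic gradient of its density relative to the standard Gaussian is $\rho(x)=\sqrt s\,v_s(\sqrt sx)$, which lies in $L^2(\mu)$.

For a vector field $W$, put $\delta_0W=x\cdot W-\operatorname{div}W$ and $\delta W=\delta_0W-\rho\cdot W$. Then $\delta$ is the adjoint of the gradient in $L^2(\mu)$, and (3) says that the rows of $A$ satisfy $\delta A_i=\rho_i$. Direct differentiation gives
$$\delta_0\big(W\delta_0W+(W\cdot\nabla)W\big)=(\delta_0W)^2-\|W\|^2-\operatorname{Tr}\big((\nabla W)^2\big).$$
Sum this over the rows of $A$. With $b=\sum_i(A_i\cdot\nabla)A_i$ and $U=A^\top(I+A)\rho+b$, we obtain
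$$\delta U=\|\rho\|^2+\rho^\top A\rho-\|A\|_F^2-\sum_i\operatorname{Tr}\big((\nabla A_i)^2\big)-\rho\cdot b .$$

Set $\psi=(1-2\|A\|_F)_+$, $u=\psi\|\rho\|$ and $w=\|\nabla A\|_F$. Where $\psi>0$, we have
$$\|b\|\le w/2,\qquad\|U\|\le\tfrac34\|\rho\|+\tfrac12w,\qquad\|\nabla\psi^2\|\le4\psi w .$$
The field $\psi^2U$ is locally Lipschitz, and both it and $\delta(\psi^2U)$ are integrable. Hence $\mathbb E_\mu[\psi^2\delta U]=\mathbb E_\mu[U\cdot\nabla\psi^2]$, which yields
$$\tfrac12\mathbb Eu^2\le\mathbb E\big[\|A\|_F^2+3w^2+\tfrac72uw\big].$$
Thus $\mathbb Eu^2\le4\mathbb E\|A\|_F^2+61\,\mathbb Ew^2$. Since $\psi\ge1/2$ when $\|M_s\|_F\le1/4$, integration in $s$ and (5) give
$$\mathbb E\int_0^1\|v_s(Y_s)\|^2\,\mathbf 1_{\{\|M_s\|_F\le1/4\}}\,ds\le252\,\eta^2 .$$

Let $X'=B_1+\int_0^1v_s(Y_s)\mathbf 1_{\{\|M_s\|_F\le1/4\}}\,ds$. Its relative entropy with respect to the standard Gaussian is at most half the expected energy of its drift (Lehec, 2013, Proposition 1). By Pinsker's inequality, its total variation distance to the Gaussian is at most $\sqrt{63}\,\eta\le8\eta$. Finally, $\mathbb P(X'\ne X)\le4\eta$ by (5). ∎

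## Appendix B. Proof of Proposition 7

Let $R_1,\dots,R_d$ be independent chi variables with $\dim V$ degrees of freedom, independent of everything else. Put $X_\ell=R_\ell g_\ell\theta$. We claim that $X=(X_1,\dots,X_d)$ satisfies (3) with blocks
$$\Lambda_{\ell\ell}=0,\qquad\Lambda_{\ell\ell'}=\frac{R_{\ell'}}{R_\ell}\,g_\ell\Pi_\ell(\theta)\Pi_{\ell'}(\theta)g_{\ell'}^\top .$$
Since $\mathbb E(R_{\ell'}/R_\ell)^2\le2$, the proposition then follows from Lemma 1.

Fix $\ell$ and a smooth compactly supported map $\psi:V^d\to V$. Write $\nabla_{\ell'}\psi$ for its Jacobian in the variable $x_{\ell'}$, and put
$$\mathcal S(\psi)=\mathbb E[\langle X_\ell,\psi(X)\rangle-\operatorname{Tr}\nabla_\ell\psi(X)].$$
The functional $\mathcal S$ vanishes on radial fields $w(x)\,x_\ell/\|x_\ell\|$, by integration by parts in $R_\ell$. It also vanishes on fields $w(x)\,\Omega x_\ell$ with $\Omega\in\operatorname{Lie}(K_\ell)$, by left invariance of $g_\ell$.

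Let $(\Omega_j)$ be a basis of this Lie algebra. For $t>0$ define
$$\Pi^t(x)=t\Big(tI+\sum_j(\Omega_jx)(\Omega_jx)^\top\Big)^{-1}\Big(I-\frac{xx^\top}{\|x\|^2}\Big),\qquad\psi^t=\Pi^t(x_\ell)\,\psi .$$
The difference $\psi-\psi^t$ is a sum of fields of the two kinds above, so $\mathcal S(\psi)=\mathcal S(\psi^t)$.

The field $\psi^t$ is orthogonal to $x_\ell$, which also implies $x_\ell^\top(\nabla_\ell\psi^t)x_\ell=0$. Apply the divergence theorem on the sphere to the tangent field $\theta\mapsto g_\ell^\top\psi^t(X)$, and divide by $R_\ell$. This gives
$$\mathcal S(\psi)=\sum_{\ell'\ne\ell}\mathbb E\Big[\frac{R_{\ell'}}{R_\ell}\operatorname{Tr}\big(g_\ell^\top\Pi^t(X_\ell)\,\nabla_{\ell'}\psi\;g_{\ell'}(I-\theta\theta^\top)\big)\Big].$$
As $t\to0$, the matrix $g_\ell^\top\Pi^t(X_\ell)$ converges boundedly to $\Pi_\ell(\theta)g_\ell^\top$.

We may then replace $I-\theta\theta^\top$ by $\Pi_{\ell'}(\theta)$. Indeed, their difference projects onto the vectors $\Omega\theta$ with $\Omega\in\operatorname{Lie}(K_{\ell'})$. By right invariance, $\nabla_{\ell'}\psi(X)\,g_{\ell'}\Omega\theta$ has mean zero over $g_{\ell'}$ when all other variables are fixed. This proves the claim. ∎

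## Appendix C. Proof of Lemma 8

Call the two modes 1 and 2, with $n_1\ge n_2$. In this appendix $m=D/(n_1n_2)$, so $1/m\le\kappa$. The tensor $Z$ consists of $m$ slices $Z_a\in\mathbb R^{n_1\times n_2}$. A slice is *regular* if it does not meet the signal block.

### C.1 The Normal Spaces

Fix one mode, drop its index, and put $W=GG^\top$. A vector $[y\mid Y]$ is orthogonal to all infinitesimal right rotations exactly when $G^\top Y$ is symmetric. Since $G$ has full row rank, this means that $Y=AG$ with $A$ symmetric. The range of $\Pi$ is then defined by two further conditions:

- the lower right $(n-r)\times(n-r)$ block of $AW+yf^\top$ is symmetric;
- $\operatorname{Tr}(AW)+\langle y,f\rangle=0$.

The squared norm of the vector is $\|y\|_F^2+\operatorname{Tr}(AWA)$. We can therefore choose an orthonormal basis whose components $(y,A)$ are measurable functions of $(f,W)$.

Given $y$ and the first $r$ rows of $A$, the first condition prescribes the commutator of the lower right blocks of $A$ and $W$. The block of $W$ has simple spectrum almost surely. Hence $\operatorname{rank}\Pi\le(1+r+r')n$.

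Let $\mathcal E$ be the event that $\|W-qI\|\le C\sqrt{nq}$ and $\|f\|_F^2\le Cn$. By (T1), $\mathbb P(\mathcal E^c)\le Ce^{-n}$. On $\mathcal E$ we have $W\succeq qI/2$, provided $\kappa_0$ is small.

On $\mathcal E$, let $A_\alpha$ be $\sqrt{q/2}$ times the $A$-component of the $\alpha$-th basis vector. Off $\mathcal E$, set $A_\alpha=0$. This family has at most $Cn$ members and satisfies
$$\sum_\alpha\langle A_\alpha,M\rangle^2\le\|M\|_F^2\quad\text{for all }M,\qquad\sum_\alpha(\operatorname{Tr}A_\alpha)^2\le C\kappa n. \tag{6}$$
The first bound holds because $(y,A)\mapsto\sqrt{q/2}\,A$ is a contraction. For the second, write $q\operatorname{Tr}A=-\langle A,W-qI\rangle-\langle y,f\rangle$. The sum is then at most $2q^{-2}\|W-qI\|_F^2+q^{-1}\|f\|_F^2\le Cn^2/q$.

### C.2 Singular Vectors of One Slice

**Lemma 9.** *Let $n\ge3$. Let $G_0$ be a block of $b$ columns of $G$, where $\max(n,b)\le2\kappa q$. Let $l_1,\dots,l_k$ be its left singular vectors, with $k=\min(n,b)$. Define the matrix $P$ by $P_{\alpha i}=l_i^\top A_\alpha l_i$. Then*
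$$\mathbb E(l_i^\top A_\alpha l_j)^4\le Cn^{-4}\quad(i\ne j),\qquad\mathbb E\|P^\top P\|_F^2\le C\frac{k^2}{n^2}\Big(\kappa^2+\frac1k\Big).$$

*Proof.* Write $J=G_0G_0^\top=L\Sigma L^\top$, with $\Sigma$ diagonal and ordered, and $L$ Haar distributed on $SO(n)$ independently of $\Sigma$. By (T1), outside an event of probability $Ce^{-n}$,
$$\|\Sigma\|\le C\kappa q,\qquad\operatorname{osc}\Sigma\le C\sqrt{\kappa nq}.$$
The exceptional event contributes negligibly, since $|l_i^\top A_\alpha l_j|\le1$. We condition on $(f,W,\Sigma)$ satisfying these bounds and $\mathcal E$. The $A_\alpha$ are now fixed.

*The conditional law.* The matrix $M=W-J$ is a Wishart matrix independent of $G_0$. By (T2), the conditional density of $L$ is proportional to $e^H$, where
$$H(L)=a\log\det(W-L\Sigma L^\top),\qquad a=(q-b-n-1)/2 .$$
For every $L$ we have $M\succeq qI/2$ and $\operatorname{osc}(M^{-1})\le C\sqrt{nq}/q^2$. Along a geodesic $e^{s\Omega}L$,
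$$H'=-a\operatorname{Tr}(M^{-1}[\Omega,J]),\qquad H''=-a\operatorname{Tr}([M^{-1},\Omega][\Omega,J])-a\operatorname{Tr}\big((M^{-1}[\Omega,J])^2\big).$$
A commutator satisfies $\|[\Omega,J]\|_F\le2\|\Omega\|_F\operatorname{osc}J$, and $[J,M^{-1}]$ has rank at most $2k$. Therefore
$$\|\operatorname{Hess}H\|\le Cn\sqrt\kappa,\qquad\|\nabla H\|\le Cn\sqrt{\kappa k}.$$
For $\kappa_0$ small, (2) applies.

*Off-diagonal terms.* Changing the signs of two columns of $L$ preserves its law. Hence $\langle x,l_i\rangle$ and $l_i^\top Al_j$, for $i\ne j$, are centered. Applying (2) to each coordinate of $Al_i$ gives
$$\big\|\,\|Al_i\|\,\big\|_{L^4}\le C\|A\|_F/\sqrt n. \tag{7}$$
A second application of (2) proves the first claim.

*The mean of $P$.* Put $C_i=\mathbb E\,l_il_i^\top-I/n$ and $F=\sum_{i\le k}l_i^\top C_il_i$, so that $\mathbb EF=\sum_i\|C_i\|_F^2$. The $C_i$ are traceless, so each term of $F$ is a spherical harmonic of degree two. The Laplacian of $F$ on $SO(n)$ is therefore $-nF$. Integration by parts and (7) give
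$$n\sum_i\|C_i\|_F^2=\mathbb E\langle\nabla H,\nabla F\rangle\le Cn\sqrt{\kappa k}\Big(\frac1n\sum_i\|C_i\|_F^2\Big)^{1/2}.$$
So $\sum_i\|C_i\|_F^2\le C\kappa k/n$. Since $\mathbb EP_{\alpha i}=\langle A_\alpha,C_i\rangle+\operatorname{Tr}A_\alpha/n$, (6) yields $\|\mathbb EP\|_F^2\le C\kappa k/n$.

*Fluctuations of $P$.* Put $\tilde P=P-\mathbb EP$ and $\Gamma=\tilde P^\top\tilde P$. By (2) and (7), for every $x\in\mathbb R^k$,
$$x^\top(\mathbb E\Gamma)x=\sum_\alpha\operatorname{Var}\Big(\sum_ix_iP_{\alpha i}\Big)\le\frac Cn\sum_{\alpha,i}x_i^2\,\mathbb E\|A_\alpha l_i\|^2\le\frac Cn\|x\|^2 .$$
Thus $\|\mathbb E\Gamma\|_F^2\le Ck/n^2$ and $\mathbb E\operatorname{Tr}\Gamma\le Ck/n$.

Let $M_i=\sum_\alpha\tilde P_{\alpha i}A_\alpha$. By (6), $\|M_i\|_F^2\le\Gamma_{ii}$. Also, $\|\nabla\Gamma_{ij}\|^2\le C(\|M_il_j\|^2+\|M_jl_i\|^2)$. Since the $l_j$ are orthonormal,
$$\sum_{i,j}\operatorname{Var}\Gamma_{ij}\le\frac Cn\,\mathbb E\operatorname{Tr}\Gamma\le\frac{Ck}{n^2}.$$
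Hence $\mathbb E\|\Gamma\|_F^2\le Ck/n^2$. The quantity $\|P^\top P\|_F^{1/2}$ is the Schatten 4-norm of $P$, so the triangle inequality finishes the proof. ∎

### C.3 Regular Slices

Let $A_\alpha$ and $B_\beta$ be the families of modes 1 and 2. Let $\Pi_{\rm reg}$ be the projection onto the regular slices. On $\mathcal E_1\cap\mathcal E_2$,
$$\|\Pi_1\Pi_{\rm reg}\Pi_2\|_F^2=\frac4{q_1q_2}\sum_{\alpha,\beta}c_{\alpha\beta}^2,\qquad c_{\alpha\beta}=\sum_{a\text{ regular}}\operatorname{Tr}(A_\alpha Z_aB_\beta Z_a^\top).$$
The complementary event contributes at most $Cn_2e^{-n_2}$ to the expectation, because $\operatorname{rank}\Pi_2\le Cn_2$.

Write the SVD of a regular slice as $Z_a=\sum_{i\le n_2}s_i\,l_it_i^\top$. In every regular slice, multiply each term by an independent random sign. This preserves the law of $Z$. It also leaves $(f_1,W_1,f_2,W_2)$ unchanged, and hence both families. Averaging over the signs and applying Cauchy–Schwarz to the sum over slices gives
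$$\mathbb Ec_{\alpha\beta}^2\le m^2\,\mathbb E\Big(\sum_is_i^2P_{\alpha i}Q_{\beta i}\Big)^2+2m\,\mathbb E\sum_{i\ne j}s_i^2s_j^2(l_i^\top A_\alpha l_j)^2(t_i^\top B_\beta t_j)^2 .$$
Here the right side refers to any one regular slice, and $Q_{\beta i}=t_i^\top B_\beta t_i$.

By (T1), we may restrict to $s_1^2\le Cn_1$, at a cost exponentially small in $n_1$ in each expectation. For $n_2\ge3$, Lemma 9 applies to both modes with $k=n_2$. Summed over $\alpha$ and $\beta$, the first expectation is at most
$$Cn_1^2\,\mathbb E\big[\|P^\top P\|_F\|Q^\top Q\|_F\big]\le Cn_1n_2(\kappa^2+1/n_2).$$
The second is at most $C\cdot n_1n_2\cdot n_2^2\cdot n_1^2\cdot n_1^{-2}n_2^{-2}=Cn_1n_2$. Since $q_1q_2\ge n_1n_2m^2/4$ and $1/m\le\kappa$,
$$\mathbb E\|\Pi_1\Pi_{\rm reg}\Pi_2\|_F^2\le C(\kappa+1/n_2). \tag{8}$$
For $n_2=2$ this follows from the rank bound. When $\mathcal P=0$, all slices are regular, and (8) is the first bound in part 1.

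### C.4 The Second Bound for Pure Noise

Let $\mathcal P=0$ and write the SVD $G_1=\sum_is_iu_iv_i^\top$. Each $v_i$ is uniform on its sphere and independent of the singular values. Reshape it into an $n_2\times m$ matrix $V_i$. Then $W_2=\sum_is_i^2V_iV_i^\top$, and the range of $\Pi_1$ lies in the span of the orthonormal vectors $u_iv_i^\top$.

A unit vector $BG_2$ in the range of $\Pi_2$ satisfies $\operatorname{Tr}(BW_2)=0$. Its inner product with $u_iv_i^\top$ is therefore
$$s_i\big\langle B,\ V_iV_i^\top-W_2/\operatorname{Tr}W_2\big\rangle .$$
On the event $W_2\succeq p_2I/2$ we have $\|B\|_F^2\le2/p_2$. A weighted mean minimizes the weighted sum of squared distances, so on this event
$$\|\Pi_1\Pi_2\|_F^2\le\frac2{p_2}\sum_is_i^2\|V_iV_i^\top-I/n_2\|_F^2 .$$
Now $\mathbb E\sum_is_i^2=D$ and
$$\mathbb E\|V_iV_i^\top-I/n_2\|_F^2=\frac{n_2+m+1}{n_2m+2}-\frac1{n_2}\le\frac2m .$$
The event fails with probability at most $2e^{-cp_2}$. Hence $\mathbb E\|\Pi_1\Pi_2\|_F^2\le Cn_2/m\le C\kappa n_2$, which completes part 1.

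### C.5 Slices That Meet the Signal

There are boundedly many such slices. Their entries outside the signal block split into three sets: those of $f_1$, those of $f_2$, and the rest. Call the corresponding projections $E_1$, $E_2$ and $E_0$.

Outside an event of probability $Ce^{-cN}$, both $\mathcal E_1$ and $\mathcal E_2$ hold and these slices have operator norm at most $C\sqrt N$. A unit vector in the range of $\Pi_1$ then has $\|A\|_F^2\le2/q_1$, and the same holds for mode 2. Therefore
$$\|(E_0+E_2)\Pi_1\|^2+\|(E_0+E_1)\Pi_2\|^2\le CN^{2-d}\le C/N .$$
It follows that
$$\|\Pi_1E_0\Pi_2\|_F^2\le\frac CN,\qquad\|\Pi_1E_\ell\Pi_2\|_F^2\le\frac CN\|\Pi_\ell E_\ell\|_F^2\quad(\ell=1,2).$$
In view of (8), part 2 reduces to
$$\mathbb E\|\Pi_\ell E_\ell\|_F^2\le CN^{2/3}. \tag{9}$$

We prove (9) by approximating basis vectors in the range of $E_\ell$ by tangent vectors to the orbit. Drop the mode index. Let $G'$ be the first $r$ rows of $G$, and let $U\Sigma\tilde U^\top$ be the thin SVD of its remaining rows. Let $f'$ be the last $n-r$ rows of $f$. The matrix
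$$\Xi=[U^\top f'\mid\tilde U^\top G'^\top]$$
is standard Gaussian, has $r+r'$ columns, and is independent of $\Sigma$.

For a skew-symmetric $\omega$, rotate the last $n-r$ rows with generator $U\omega U^\top$, and the columns of $G$ with generator $-\tilde U\omega\tilde U^\top$. Let $e$ be the unit vector whose $f'$-component is $Ue_ie_j^\top$, where $j\le r'$. These vectors form an orthonormal basis of the range of $E_\ell$. The squared distance from $e$ to the tangent vector just constructed bounds $\|\Pi e\|^2$:
$$\|\Pi e\|^2\le\|\omega\Xi-e_ie_j^\top\|_F^2+\|\omega\Sigma-\Sigma\omega\|_F^2 .$$

Partition the ordered singular values into consecutive groups of sizes between $w$ and $2w$, where $w=\lceil N^{1/3}\rceil$. Let $I$ be the group containing $i$, and let $\delta_I$ be the diameter of its singular values. Let $v$ be the vector of least norm supported on $I\setminus\{i\}$ with $\Xi^\top v=e_j$. It is independent of $\Sigma$ and of the row $\Xi_i$, and $\mathbb E\|v\|^2\le C/w$ by (T2).

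Choosing $\omega=e_iv^\top-ve_i^\top$ gives $\|\Pi e\|^2\le\|v\|^2(\|\Xi_i\|^2+2\delta_I^2)$. Since also $\|\Pi e\|\le1$,
$$\mathbb E\big[\|\Pi e\|^2\mid\Sigma\big]\le C/w+C\delta_I/\sqrt w .$$
The sum $\sum_I\delta_I$ is at most the total spread of the singular values, whose mean is at most $C\sqrt N$ by (T1). Summing over $i$ and $j$ gives $C(N/w+\sqrt{wN})\le CN^{2/3}$. ∎

## Appendix D. Proof of Theorem 2

### D.1 Upper Bound

We may assume $\kappa\le\kappa_0$. When $\mathcal P=0$, the sum in (4) vanishes. Lemma 8 and the inequality $\min(\kappa+1/n,\kappa n)\le2\sqrt\kappa$ give $\Delta\le Cd\kappa^{1/4}$. For $d=3$ we have $1/n_3\le\kappa$, so Lemma 8 gives $\Delta\le C\kappa^{1/2}$.

### D.2 Lower Bound

We compute the correlation of $\|S^{(1)}\|_F^2$ and $\|S^{(2)}\|_F^2$. Consider the quartic forms
$$F_0=\|\mathcal N\|_F^4,\qquad F_\ell=\|N^{(\ell)}N^{(\ell)\top}\|_F^2\quad(\ell=1,2).$$
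The Laplacian of $F_\ell$ is a multiple of $\|\mathcal N\|_F^2$, so $\tilde F_\ell=F_\ell-c_\ell F_0$ is harmonic for some constant $c_\ell$.

Let $\langle\cdot,\cdot\rangle$ be $6/D^2$ times the Frobenius product of symmetric coefficient tensors. Harmonic quartics are orthogonal to $F_0$ for this product. On harmonic quartics it is proportional to the covariance on the sphere.

Before symmetrization, each coefficient tensor assigns to every mode a pairing of the four factors. For $F_0$ all modes carry the same pairing, and for $F_\ell$ mode $\ell$ carries a different one. A mode of size $n$ contributes $n^2$ to an inner product if the two pairings agree, and $n$ otherwise.

Put $x=1/n_1$, $y=1/n_2$, $u=1/m$ and $w=xyu$. Averaging over the six permutations of the three pairings gives
$$\langle F_0,F_0\rangle=2+4w,\qquad\langle F_0,F_1\rangle=2(x+yu+w),$$
$$\langle F_1,F_1\rangle=1+x+yu+3w,\qquad\langle F_1,F_2\rangle=u+2xy+xu+yu+w .$$
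Exchanging $x$ and $y$ gives the remaining values. With $g(t)=(1-t)(1+2t)$, projecting out $F_0$ yields
$$\langle\tilde F_1,\tilde F_2\rangle=\frac{u\,g(x)g(y)}{1+2w},\qquad\langle\tilde F_1,\tilde F_1\rangle=\frac{g(x)g(yu)}{1+2w}.$$
Since $1\le g\le9/8$ on $[0,1/2]$,
$$\operatorname{Corr}\big(\|S^{(1)}\|_F^2,\|S^{(2)}\|_F^2\big)=\frac1m\sqrt{\frac{g(x)g(y)}{g(xu)g(yu)}}\ \ge\ \frac8{9m}.$$

Let $\phi_1$ and $\phi_2$ be these two statistics, standardized. Gaussian hypercontractivity for quartics, together with the independence of radius and direction, gives $\mathbb E\phi_\ell^4\le9^4$. Integrate $\phi_1\phi_2$ against the difference between the joint law and the product law. By Cauchy–Schwarz,
$$\frac8{9m}\le\sqrt{2\Delta\,(9^4+1)} .$$
This is the lower bound. ∎

## Appendix E. Proof of Theorem 3

Put $p=N^{d-1}$, so that $\|h\|_F^2/p=\|\mathcal P\|_F^2/N^{d-2}$. By passing to subsequences, it suffices to treat the three cases below.

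### E.1 The Case $\|h\|_F^2=o(p)$

Lemma 8 gives $\varepsilon\to0$. By (4) and convexity, it remains to show that $d_{\rm TV}(\nu_\ell^{z,R},\nu_\ell^{z',R'})\to0$ in probability, where $(z',R')$ is an independent copy of $(z,R)$.

Drop the mode index. Represent $\theta$ as the direction of a new standard Gaussian vector $[f\mid G]$ in $V$. Put $t=\|G\|_F^2$ and $\hat W=GG^\top/t$. View $h+z$ as an $n\times r'$ matrix, and define
$$F=f+\frac{\sqrt{t+\|f\|_F^2}}R\,(h+z),\qquad Y=\frac{FF^\top}{t+\|F\|_F^2}.$$
Then $S=(1-\operatorname{Tr}Y)\hat W+Y$. By (T2), $\hat W$ is independent of $(f,t)$. Define $F'$ and $Y'$ in the same way from $(z',R')$, using the same $(f,t)$.

The scalar factor in $F$ is $1+O_{\mathbb P}(D^{-1/2})$, so $\|F-F'\|_F=O_{\mathbb P}(1)$. Consequently $\operatorname{Tr}Y$ and $\operatorname{Tr}Y'$ tend to zero in probability, and
$$\|Y-Y'\|_F=O_{\mathbb P}\big((\|h\|_F+\sqrt N)/D\big). \tag{10}$$

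Condition on everything except $\hat W$, and suppose both traces are at most $1/2$. Interpolate by $Y_s=Y+s\dot Y$, where $\dot Y=Y'-Y$ has rank at most $2r'$. The velocity of $(1-\operatorname{Tr}Y_s)\hat W+Y_s$, pulled back to the variable $\hat W$, is the traceless field
$$U_s(\hat W)=\frac{\dot Y-(\operatorname{Tr}\dot Y)\hat W}{1-\operatorname{Tr}Y_s},\qquad\|U_s\|_F\le C\|\dot Y\|_F .$$

On the hyperplane of trace one, $\hat W$ has density proportional to $(\det\hat W)^a$ with $a=(q-n-1)/2$. This density vanishes to high order at the boundary of its support. Let $\delta$ be the adjoint of the gradient for this law. The $s$-derivative of the interpolated density has $L^1$ norm $\mathbb E|\delta U_s|$. Integration by parts gives
$$\mathbb E(\delta U_s)^2=a\,\mathbb E\operatorname{Tr}\big((\hat W^{-1}U_s)^2\big)+\operatorname{Tr}\big((\nabla U_s)^2\big)\le Cqn^2\|\dot Y\|_F^2 .$$
Here we used $\mathbb E\|\hat W^{-1}\|^2\le Cn^2$, which follows from (T2), and the fact that $\nabla U_s$ is a scalar map on a space of dimension less than $n^2$.

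The conditional total variation distance is thus at most $Cn\sqrt q\,\|Y-Y'\|_F$. By (10), this is $O_{\mathbb P}\big((\|h\|_F+\sqrt N)/\sqrt p\big)$, which tends to zero.

### E.2 The Case $\|h\|_F^2/p\to\lambda\in(0,\infty)$

Let $Q_\ell$ be the squared norm of the first $r_\ell$ rows of $G_\ell$. It is a chi-squared variable with $\Theta(p)$ degrees of freedom, and $Q_1$ and $Q_2$ share only $O(p/N)$ terms. The sum of the first $r_\ell$ diagonal entries of $S^{(\ell)}$ is
$$\tau_\ell=\frac{\|h+z\|_F^2+Q_\ell}{\|h+z\|_F^2+R^2}.$$
Therefore
$$(D+\|h\|_F^2)\,\tau_\ell=\|h\|_F^2+2\langle h,z\rangle+Q_\ell+o_{\mathbb P}(\sqrt p).$$
Center these variables for $\ell=1,2$ and divide by $\sqrt p$. Every subsequential limit of the pair is Gaussian with covariance $4\lambda>0$. Hence $\liminf\Delta>0$.

### E.3 The Case $\|h\|_F^2/p\to\infty$

Consider
$$\xi_\ell=\log(1-\tau_\ell)=\log(R^2-Q_\ell)-\log(\|h+z\|_F^2+R^2).$$
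The difference $\xi_1-\xi_2$ lies within $O_{\mathbb P}(\sqrt p/D)$ of a deterministic number. It suffices to show that $\xi_1$ gives vanishing mass, uniformly, to intervals of length $O(\sqrt p/D)$. Independent variables with the laws of $\xi_1$ and $\xi_2$ then cannot have so concentrated a difference, and $\Delta\to1$.

Suppose first that $\|h\|_F^2=O(D)$. Condition on everything except the standard Gaussian $\zeta=\langle h,z\rangle/\|h\|_F$. With probability tending to one, $\xi_1$ is monotone on $|\zeta|\le\|h\|_F/2$, with slope at least $c\|h\|_F/D\gg\sqrt p/D$ in absolute value. This gives the required bound.

Suppose instead that $\|h\|_F^2\gg D$. The second logarithm is then deterministic up to $o_{\mathbb P}(D^{-1/2})$. The first is asymptotically Gaussian at scale $D^{-1/2}\gg\sqrt p/D$, and the bound follows again. ∎
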